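\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{typearea}
\typearea{15}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\calM}{\mathcal{M}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\vtau}{\boldsymbol{\tau}}
\newcommand{\vsigma}{\boldsymbol{\sigma}}
\newcommand{\vchi}{\boldsymbol{\chi}}

\begin{document}
\title{Short Proofs of Coalitional Weak Acyclicity\\ in Clearing Games with Endogenous Seniorities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a clearing game, the banks of a financial network decide how to divide their assets among their creditors. Hoefer and Wilhelmi showed that if banks choose the seniorities of their debts through threshold strategies, then polynomially many coalitional improvement steps lead from any profile to a strong equilibrium. Their result covers maximal clearing and, for reduction consistent strategies, minimal clearing.

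We give short proofs of both statements, using only Tarski's fixed-point theorem and elementary facts about directed graphs. The proofs show that one coalitional step suffices. A separate argument removes the assumption of reduction consistency, provided that banks may use two threshold vectors. This answers a question of Hoefer and Wilhelmi.
\end{abstract}

\section{Introduction}

A bank that cannot meet all of its obligations has reason to care whom it pays first. Money sent to one creditor may come back through a cycle of debt, while money sent to another is gone. Clearing games~\cite{BHS20} add this decision to the network model of Eisenberg and Noe~\cite{EN01}. Since the strategies of the banks can be consistent with several systems of payments, one has to say which is realized. \emph{Maximal clearing} selects the largest, as a central authority might. \emph{Minimal clearing} selects the smallest, which emerges when banks pay only with money that has already arrived~\cite{CH18}.

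Hoefer and Wilhelmi~\cite{HW22} let each bank cut its debt into installments of decreasing seniority and pay each installment by a rule from a given family $\calM$. Their main result is that these games are \emph{coalitional weakly acyclic}: from any profile, some sequence of profitable coalitional deviations reaches a strong equilibrium, and its length is polynomial in the number of debts. They prove this for maximal clearing~\cite[Theorem~4]{HW22} and, when $\calM$ has a closure property called reduction consistency, for minimal clearing~\cite[Theorem~11]{HW22}. Our aim is a simpler proof of both theorems.

\paragraph{Results and Contribution.}
The proofs in~\cite{HW22}, which are the only ones we know, are organized around clearing states that are Pareto-optimal among the outcomes of all profiles. To improve a state, they compare it with the outcome of a dominating profile, represent both as circulations in an extended network, and extract a cycle from the difference. This is delicate under minimal clearing, where it is not evident which flows are outcomes at all. We dispense with Pareto-optimality and with the extended network, and work directly with the graph of unpaid debt.

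For maximal clearing (Section~\ref{sec:max}), the proof needs no iteration. The banks add a maximum circulation of unpaid debt to their payments. The debt that remains is acyclic, and then no bank can be the first, in topological order, to gain from a further deviation.

For minimal clearing (Section~\ref{sec:min}), the same stability argument applies to strongly connected components. The remaining difficulty is to determine the minimal clearing state after a deviation. We keep the deviation of~\cite{HW22}, in which a cycle is paid with top seniority. In place of following the payments over time, we observe that all banks on the cycle pay the same amount of the new installment. Subtracting this amount gives a fixed point of the \emph{old} profile, and minimality of the old state finishes the proof. Under both clearing rules we obtain a single improvement step.

Section~\ref{sec:general} is not needed for these proofs. It addresses two questions posed after Theorem~11 in~\cite{HW22}. The first is whether reduction consistency can be dropped. We show that it can, and that deviating banks need only two threshold vectors. The second is whether one vector suffices for reduction consistent families. We prove this for edge-ranking and for proportional rules, and leave the general case open.

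\paragraph{Related Work.}
Two of our ingredients come from the proof by Bertschinger, Hoefer and Schmand that a maximum circulation yields a strong equilibrium under maximal clearing~\cite[Theorem~6]{BHS20}. They trace an increased payment back to a debtor whose assets have increased, and they implement a flow by using it as a threshold vector. Both ideas reappear in~\cite{HW22}, and we prove them as Observations~\ref{obs:winner} and~\ref{obs:feasible}. Our proof for maximal clearing applies their extremal choice to the unpaid debt of a given profile. With coarser strategies~\cite{BHS20,KKZ21} or exogenous seniorities~\cite{HW22}, equilibria need not exist.

Strongly connected components have been used to study uniqueness of clearing states~\cite{CH24} and to compute minimal ones for piecewise-linear payments~\cite{BHH26}. The latter work follows additional money along the edges on which payments are about to grow. Section~\ref{sec:general} uses the edges on which they grew last. Our two ways of certifying minimality have discrete counterparts for chips routed by stacks: see the cycle removal property and the last-exit criterion of Friedrich and Levine~\cite[Corollary~5 and Theorem~1]{FL13}. We do not rely on any of these results.

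\section{Clearing Games}\label{sec:model}

\paragraph{Clearing Games.}
We use the model of~\cite{HW22}. The banks are the nodes of a finite directed graph $(V,E)$. An edge $e=(v,w)$ is a debt of $c_e>0$ that $v$ owes to $w$, and $v$ has external assets $b_v\ge0$. Let $E^+(v)$ and $E^-(v)$ be the sets of edges leaving and entering $v$. A \emph{flow} is a vector $\vg\in\mathbb{R}^E$ with $\vzero\le\vg\le\vc$, where vectors are compared entrywise. We write $\vg_v$ for the restriction of $\vg$ to $E^+(v)$ and $|\cdot|$ for the sum of the entries of a vector. The \emph{assets} of $v$ are
\[
  u_v(\vg)=b_v+\sum_{e\in E^-(v)}g_e .
\]
A \emph{strategy} of $v$ assigns to every amount $y\ge0$ of assets a vector $\va_v(y)=(a_e(y))_{e\in E^+(v)}$ of payments. Each $a_e$ is nondecreasing with values in $[0,c_e]$, and $|\va_v(y)|=\min\{y,|\vc_v|\}$. A profile $\va$ of strategies defines a monotone map $\Phi_{\va}$ on flows by $\Phi_{\va}(\vg)_v=\va_v(u_v(\vg))$. Its fixed points are the \emph{feasible flows} of $\va$.

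By Tarski's theorem~\cite{Tarski55}, a monotone map $\Phi$ from a box $[\vzero,\mathbf{x}]$ to itself has a greatest and a least fixed point, and the least one lies below every $\vg$ with $\Phi(\vg)\le\vg$. The \emph{clearing state} $\vf$ of $\va$ is the greatest feasible flow under \emph{max-clearing} and the least under \emph{min-clearing}. The utility of $v$ is $u_v(\vf)$.

In a \emph{coalitional improvement step}, a nonempty set of banks chooses new strategies, the other banks keep theirs, and every member of the set obtains strictly higher utility. A profile that admits no such step is a \emph{strong equilibrium}.

\paragraph{Thresholds.}
An \emph{installment} of $v$ is a vector $\vsigma$ with $\vzero\le\vsigma\le\vc_v$. A \emph{rule} for $\vsigma$ is a nondecreasing map $\alpha\colon[0,|\vsigma|]\to[\vzero,\vsigma]$ with $|\alpha(y)|=y$. A family $\calM$ specifies the admissible rules for each installment. It is \emph{suitable} if every installment has at least one. It is \emph{reduction consistent} if rules can be cut short: whenever $\alpha$ is admissible for $\vsigma$ and $0\le x\le|\vsigma|$, the restriction of $\alpha$ to $[0,x]$ is admissible for the installment $\alpha(x)$.\footnote{Admissibility may depend on the installment in any way. This includes the convention that a rule may be used for every installment through which it passes, under which reduction consistency is automatic.}

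A \emph{threshold-$\calM$ strategy} consists of a chain
\[
  \vzero=\vtau^{(0)}\le\vtau^{(1)}\le\dots\le\vtau^{(k)}=\vc_v,\qquad k\ge2,
\]
and an admissible rule $\alpha^{(i)}$ for each installment $\vtau^{(i)}-\vtau^{(i-1)}$. The installments are paid in order:
\[
  \va_v(y)=\vtau^{(i-1)}+\alpha^{(i)}\bigl(y-|\vtau^{(i-1)}|\bigr)
  \qquad\text{for } |\vtau^{(i-1)}|\le y\le|\vtau^{(i)}| .
\]
We call $\vtau^{(1)},\dots,\vtau^{(k-1)}$ the \emph{threshold vectors}. As in~\cite{HW22}, the bank chooses their number. Note that $\va_v(|\vtau|)=\vtau$ for each threshold vector $\vtau$, whatever the rules. The standard families are the \emph{edge-ranking} rules, which pay the entries of $\vsigma$ one after another in an order of the bank's choice, and the \emph{proportional} rules $\alpha(y)=y\vsigma/|\vsigma|$. Throughout, $\calM$ is suitable and all banks play threshold-$\calM$ strategies.

\paragraph{Open Edges.}
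An edge $e$ is \emph{open} in a flow $\vf$ if $f_e<c_e$. An \emph{open cycle} is a simple directed cycle of open edges. If a coalitional improvement step changes the clearing state from $\vf$ to $\vf'$, we call every bank with $u_v(\vf')>u_v(\vf)$ a \emph{winner}, whether or not it belongs to the coalition.

\begin{observation}\label{obs:winner}
If a coalitional improvement step raises the payment on $e=(w,v)$, then $e$ was open and $w$ is a winner.
\end{observation}
\begin{proof}
We have $f_e<f'_e\le c_e$. A bank that is not a winner lies outside the coalition. It applies the same monotone strategy to assets that are no larger, so none of its payments rises.
\end{proof}

A \emph{circulation} is a vector $\vd\ge\vzero$ on $E$ whose inflow equals its outflow at every bank.

\begin{observation}\label{obs:feasible}
Let $\vf$ be feasible for $\va$, let $\vd\le\vc-\vf$ be a circulation, and put $\vh=\vf+\vd$. If the banks with $\vd_v\ne\vzero$ switch to strategies that have $\vh_v$ as a threshold vector, then $\vh$ is feasible for the new profile.
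\end{observation}
\begin{proof}
Such a bank has an open outgoing edge in $\vf$, so it spends all its assets: $u_v(\vf)=|\vf_v|$. Hence $u_v(\vh)=|\vh_v|$, and with these assets it pays $\vh_v$. For all other banks, assets, strategies and payments are unchanged.
\end{proof}

\section{Clearing Games with Seniorities}

\subsection{Max-Clearing}\label{sec:max}

The following statement contains~\cite[Theorem~4]{HW22}.

\begin{theorem}\label{thm:max}
Let $\calM$ be suitable. In a max-clearing game with threshold-$\calM$ strategies, at most one coalitional improvement step leads from any profile to a strong equilibrium. Each deviating bank needs one threshold vector.
\end{theorem}
\begin{proof}
Let $\vf$ be the clearing state. Choose a circulation $\vd\le\vc-\vf$ that maximizes $|\vd|$. Then $\vh=\vf+\vd$ has no open cycle. Let each bank with $\vd_v\ne\vzero$, if there is any, adopt the single threshold vector $\vh_v$. By Observation~\ref{obs:feasible}, the new clearing state is at least $\vh$. So each of these banks strictly gains, and the new state has no open cycle.

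Suppose that there is a further improvement step. Order the banks topologically along the open edges, and take the first winner $v$. The payment on some edge $(w,v)$ rises. By Observation~\ref{obs:winner}, $w$ is an earlier winner, a contradiction.
\end{proof}

\subsection{Min-Clearing}\label{sec:min}

Under min-clearing, a cycle needs some money to get started. Call a bank \emph{funded} if its assets in the current clearing state are positive. The next statement contains~\cite[Theorem~11]{HW22}.

\begin{theorem}\label{thm:min}
Let $\calM$ be suitable and reduction consistent. In a min-clearing game with threshold-$\calM$ strategies, at most $|E|$ coalitional improvement steps, each by the banks of one cycle, lead from any profile to a strong equilibrium. These steps can be merged into one.
\end{theorem}

We first give the stopping condition and then the step.

\begin{lemma}\label{lem:stop}
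Under min-clearing, a profile is a strong equilibrium if no open cycle of its clearing state $\vf$ contains a funded bank.
\end{lemma}
\begin{proof}
Suppose that an improvement step leads to $\va'$ with clearing state $\vf'$. Order the strongly connected components of the graph of open edges of $\vf$ topologically, and let $S$ be the first that contains a winner $v$. By Observation~\ref{obs:winner}, no payment into $S$ from outside rises. Some payment to $v$ does rise, so $S$ contains an open edge. Thus every bank of $S$ lies on an open cycle and is not funded. It follows that $S$ has no external assets and receives nothing from outside in $\vf$, hence also in $\vf'$.

Obtain $\vg$ from $\vf'$ by setting all payments of banks in $S$ to zero. In $\vg$ these banks have no assets, and the others have no more than in $\vf'$, so $\Phi_{\va'}(\vg)\le\vg$. Tarski's theorem gives $\vf'\le\vg$. Then $u_v(\vf')=0$, although $v$ is a winner.
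\end{proof}

For an open cycle $K$ of $\vf$, let $\vchi\in\{0,1\}^E$ indicate its edges, and put
\begin{equation}\label{eq:h}
  \delta=\min_{e\in E(K)}(c_e-f_e)>0,\qquad \vh=\vf+\delta\vchi .
\end{equation}

\begin{lemma}\label{lem:step}
Let $\calM$ be suitable and reduction consistent, let $\vf$ be the minimal clearing state of $\va$, and let $K$ be an open cycle with a funded bank. The banks of $K$ can change their strategies so that the minimal clearing state becomes $\vh$.
\end{lemma}
\begin{proof}
Each bank $v$ of $K$ first pays an installment of $\delta$ on its edge of $K$. It then follows its old strategy until it has paid a further $\vf_v$, and leaves the rest to a final installment. This is a threshold-$\calM$ strategy, since reduction consistency allows the old strategy to be cut at $\vf_v$. It has $\vh_v$ as a threshold vector, so by Observation~\ref{obs:feasible} the new minimal clearing state $\vg$ satisfies $\vg\le\vh$. In particular $u_v(\vg)\le u_v(\vf)+\delta$, and therefore
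\begin{equation}\label{eq:shift}
  \vg_v=m_v\vchi_v+\va_v\bigl(u_v(\vg)-m_v\bigr),
  \qquad\text{where } m_v=\min\{u_v(\vg),\delta\}.
\end{equation}

The successor $w$ of $v$ on $K$ receives at least $m_v$, so $m_w\ge m_v$. Going around $K$, we see that all $m_v$ have a common value $m$. Now~\eqref{eq:shift} says that $\vg-m\vchi$ satisfies the fixed-point equations of the old profile at the banks of $K$. It also does so elsewhere, since subtracting $m\vchi$ affects no other bank. By minimality, $\vg-m\vchi\ge\vf$. At a bank $v$ of $K$ that is funded in $\vf$, this gives $u_v(\vg)>m=\min\{u_v(\vg),\delta\}$. Hence $m=\delta$ and $\vg\ge\vh$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
Apply Lemma~\ref{lem:step} as long as some open cycle contains a funded bank. Each step raises the utility of its coalition members by $\delta$, lowers no payment, and closes an open edge. After at most $|E|$ steps, Lemma~\ref{lem:stop} applies. Every bank that took part in a step ends strictly better off than it began, so these banks can also adopt their final strategies in one joint step.
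\end{proof}

\section{Min-Clearing without Reduction Consistency}\label{sec:general}

Lemma~\ref{lem:step} retains an initial part of each old strategy. This is why it needs reduction consistency, and why threshold vectors accumulate. We now show that a bank can discard its old strategy if it pays the right edge last.

\begin{theorem}\label{thm:general}
The conclusion of Theorem~\ref{thm:min} holds for every suitable $\calM$, with each deviating bank using two threshold vectors. For edge-ranking rules and for proportional rules, one threshold vector suffices.
\end{theorem}

The \emph{surplus} of $v$ in a flow $\vg$ is $s_v(\vg)=u_v(\vg)-|\vg_v|$. If $\vg$ is feasible, it equals $\max\{0,u_v(\vg)-|\vc_v|\}$. For every flow $\vg$ and every $S\subseteq V$,
\begin{equation}\label{eq:balance}
  \sum_{v\in S}s_v(\vg)=\sum_{v\in S}b_v+\sum_{e\text{ enters }S}g_e-\sum_{e\text{ leaves }S}g_e .
\end{equation}
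Fix a profile $\va$ with minimal clearing state $\vf$. Call an edge $e\in E^+(v)$ \emph{marginal} if $f_e>0$ and $a_e(y)<f_e$ for all $y<u_v(\vf)$.

\begin{lemma}\label{lem:path}
From every funded bank $v$, a possibly empty path of marginal edges leads to a bank with positive surplus in $\vf$.
\end{lemma}
\begin{proof}
For $0<\lambda<1$, let every bank apply its strategy to only a $\lambda$-fraction of its assets. The resulting map is monotone and sends $[\vzero,\vf]$ to itself, so there is a flow $\vg^\lambda\le\vf$ with $\vg^\lambda_w=\va_w(\lambda u_w(\vg^\lambda))$ for all $w$. Strategies are continuous, since their entries are nondecreasing and have a continuous sum. Every accumulation point of $\vg^\lambda$ as $\lambda\to1$ is thus feasible for $\va$ and at most $\vf$. By minimality, $\vg^\lambda\to\vf$.

If $e\in E^+(w)$ is not marginal, then $f_e=0$ or $a_e$ equals $f_e$ on an interval $[y,u_w(\vf)]$ of positive length. So for $\lambda$ close to $1$, the flow $\vg=\vg^\lambda$ agrees with $\vf$ on all such edges, and $u_v(\vg)>0$. Let $S$ be the set of banks reachable from $v$ along marginal edges. Edges leaving $S$ carry the same amount in $\vf$ as in $\vg$, and edges entering $S$ carry at least as much. By~\eqref{eq:balance},
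\[
  \sum_{w\in S}s_w(\vf)\ \ge\ \sum_{w\in S}s_w(\vg)\ \ge\ (1-\lambda)\sum_{w\in S}u_w(\vg)\ >\ 0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Only Lemma~\ref{lem:step} has to be replaced. Let $K$ be an open cycle with a funded bank, and define $\vh$ by~\eqref{eq:h}. By Lemma~\ref{lem:path}, there is a path of marginal edges from $K$ to a bank with positive surplus. Take a shortest one, $P$, and call its last bank $t$. Only the first bank of $P$ lies on $K$, and it differs from $t$, since banks of $K$ have no surplus. For $v\ne t$ on $P$, let $\ell(v)$ be its outgoing edge on $P$. For the other banks of $K$, let $\ell(v)$ be the outgoing edge on $K$. These edges have positive flow in $\vh$, and following them from any bank of $K$ leads to $t$.

Each bank $v$ of $K$ adopts two threshold vectors. The second is $\vh_v$, and the first is $\vh_v$ with the entry of $\ell(v)$ replaced by zero. The new profile $\va'$ satisfies
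\begin{equation}\label{eq:last}
  a'_{\ell(v)}(y)<h_{\ell(v)}\qquad\text{for all } y<u_v(\vh)
\end{equation}
whenever $\ell(v)$ is defined. On $K$ this holds by construction, as $u_v(\vh)=|\vh_v|$. Off $K$ it holds because $\ell(v)$ is marginal. The single threshold vector $\vh_v$ also gives~\eqref{eq:last} if it is paid proportionally, or by a ranking that puts $\ell(v)$ last.

By Observation~\ref{obs:feasible}, $\vh$ is feasible for $\va'$, so the new minimal clearing state $\vg$ satisfies $\vg\le\vh$. Call $v$ \emph{short} if $u_v(\vg)<u_v(\vh)$. No bank has a larger surplus in $\vg$ than in $\vh$, and the totals agree by~\eqref{eq:balance} with $S=V$. Hence $s_t(\vg)=s_t(\vh)=s_t(\vf)>0$, so $t$ is not short. By~\eqref{eq:last}, if $v$ is short, then so is the head of $\ell(v)$. Consequently no bank of $K$ is short, and each pays $\vg_v=\vh_v$.

In $\vg-\delta\vchi$, every bank of $K$ therefore has assets $u_v(\vf)$ and pays $\vf_v$. The other banks have the same assets and payments as in $\vg$, and they kept their strategies. So $\vg-\delta\vchi$ is feasible for $\va$. By minimality $\vg-\delta\vchi\ge\vf$, which gives $\vg=\vh$.
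\end{proof}

The proofs also identify the strong equilibria.

\begin{corollary}
Let $\calM$ be suitable. Under max-clearing, a profile of threshold-$\calM$ strategies is a strong equilibrium if and only if its clearing state has no open cycle. Under min-clearing, it is one if and only if no open cycle contains a funded bank.
\end{corollary}
\begin{proof}
For max-clearing, an open cycle forces $\vd\ne\vzero$ in the first paragraph of the proof of Theorem~\ref{thm:max}, and the second paragraph gives the converse. For min-clearing, combine Lemma~\ref{lem:stop} with the step constructed in the proof of Theorem~\ref{thm:general}.
\end{proof}

\end{document}
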